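# The Exact Price of Regret Minimization in Repeated Auctions with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Balseiro and Gur showed that adaptive pacing has the best possible competitive ratio in repeated second-price auctions with budgets, and that it forms an approximate equilibrium in large markets. They interpreted this as a link between regret minimization and equilibrium. We ask what the minimal regret actually is, and what attaining it costs in equilibrium. For every budget, we characterize the minimax regret by a martingale problem and attain it with a deterministic strategy that observes only its own outcomes. With values at most $\bar v$ and a budget of $\rho\le\bar v/15$ per auction, the minimax regret per auction is exactly $(3-2\sqrt2)(\bar v-2\rho)$. The regret of adaptive pacing is $(\bar v-\rho)^2/(4\bar v)$, about 46% more. We then determine the entire trade-off. For all budgets, worst-case regret $R\bar v$ can be combined with a loss of at most $\varepsilon\bar v$ in every stationary market if and only if $R\ge3-2\sqrt2$ and $\varepsilon\ge\max_{0<q\le1/2}(1-2q)(1-R/q^2)$. At the minimax end, this loss is $0.0154\ldots\bar v$ per auction.

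**Keywords:** Sequential auctions, budget pacing, minimax regret, online knapsack, martingales, dynamic games

## 1 Introduction

An advertiser in an ad exchange spreads a fixed budget over a long sequence of auctions without knowing future prices. Money spent today may be missed tomorrow, and money saved may never find a use. Balseiro and Gur (2017), henceforth BG, proposed adaptive pacing, which shades bids so as to spend at a constant rate. They evaluated it on two criteria.

**Regret.** Against arbitrary values and competing bids, adaptive pacing earns a fraction $\rho/\bar v$ of the hindsight optimum, and no strategy guarantees a larger fraction. A fraction does not say how much money is lost, however. The lower bound in BG exhibits a loss per auction that is exponentially small in $\bar v/\rho$, while their upper bound permits a loss of nearly $\bar v$.

**Equilibrium.** In a large and stable market, an advertiser faces nearly stationary competition, to which adaptive pacing is nearly a best response. A strategy that hedges better against arbitrary competitors may give up some of this payoff.

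**Research questions.** (i) What is the smallest regret that a budget-constrained advertiser can guarantee? (ii) Can an equilibrium strategy attain it? (iii) If not, how much steady-state payoff does each reduction in regret cost?

### 1.1 Main contribution

**Minimax regret.** We characterize the best constant in BG's lower bound (their Theorem 3.1) for every budget and every competitive ratio. For ordinary regret and $\rho\le\bar v/15$ we evaluate it in closed form.

**A strategy that paces utility.** The closed-form optimum is attained by steering cumulative utility toward a hindsight benchmark. Prices of lost auctions are unobserved, and the strategy replaces them by its own bids. We show that this costs nothing asymptotically.

**The price of robustness.** Whenever $\rho<\bar v$, no strategy that best-responds in all stationary markets minimizes regret. We find exactly which pairs of worst-case regret and steady-state loss can be promised to advertisers of all budgets.

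### 1.2 Related work

**Learning with budgets.** Balseiro et al. (2023b) and Castiglioni et al. (2022) extend the ratio $\bar v/\rho$ to general allocation problems. Immorlica et al. (2022) show that the dilemma between spending and saving forces linear regret, and obtain logarithmic ratios. Fikioris and Tardos (2023) give ratios for approximately stationary inputs. Braverman et al. (2025, 2026) obtain sublinear regret against benchmarks with restricted spending patterns, and the earlier paper uses random-walk rewards in a lower bound. To our knowledge, neither the minimax regret against the unrestricted benchmark nor its trade-off with stationary performance has been determined.

**One-way trading and prophet inequalities.** Buying just enough to keep up with a running benchmark is the threat-based principle of El-Yaniv et al. (2001); see also Lin et al. (2019). Zhou et al. (2008) obtain logarithmic ratios for bidding when returns lie in a known range. Lan et al. (2008) and Wang et al. (2016) find minimax absolute regret in booking control and in one-way trading. Hill and Kertz (1983) show that martingales are extremal in single-choice prophet inequalities with arbitrary dependence. We use these ideas. In our problem returns are unbounded, feedback is censored, and the adversary is limited by the number of auctions it needs to present each opportunity.

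**Two-sided guarantees.** Testing for stationarity and switching to a safe strategy follows Bubeck and Slivkins (2012). Sun et al. (2021) and Balseiro et al. (2023a) derive frontiers between competitive ratios under correct and incorrect advice. Simultaneous learning by pacing advertisers is studied by Gaitonde et al. (2023) and Yang et al. (2026).

## 2 Incomplete information model

We use the model of BG, scale money so that $\bar v=1$, and follow one advertiser with budget $B=\rho T$, where $0<\rho\le1$. In period $t=1,\dots,T$ it sees its value $v_t\in[0,1]$ and bids $b_t$. It wins if $b_t\ge d_t$, where $d_t$ is the highest competing bid. Let $x_t$ indicate a win. The advertiser observes only its expenditure $z_t=x_td_t$ and its utility $u_t=x_t(v_t-d_t)$.

A strategy $\beta$ specifies a possibly randomized bidding rule for each $T$, and never spends more than $B$. Let $\pi^\beta(v;d)$ be its expected total utility. Let $\pi^H(v;d)$ be the largest total utility of a set of auctions whose prices sum to at most $B$.

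**Off-equilibrium performance.** For $\gamma\ge1$ define
$$R_\gamma(\beta)=\limsup_{T\to\infty}\ \sup_{v,d}\frac1T\big(\pi^H(v;d)-\gamma\pi^\beta(v;d)\big),\qquad R^*_\gamma(\rho)=\inf_\beta R_\gamma(\beta).$$
BG prove that $R^*_\gamma(\rho)>0$ exactly when $\gamma<1/\rho$. The *regret* is $R(\beta)=R_1(\beta)$, and the *minimax regret* is $R^*(\rho)=R_1^*(\rho)$.

**In-equilibrium performance.** The *steady-state loss* $\varepsilon(\beta)$ is the supremum, over all laws of i.i.d. pairs $(v_t,d_t)$, of $\limsup_T T^{-1}\mathbb E[\pi^H-\pi^\beta]$.

Our lower bounds need only a special case of BG's parallel auctions. In a *simple market*, the advertiser joins one of $M$ auctions uniformly at random in each period. Each auction has one resident competitor, who has a budget that cannot bind and bids its value. Values are independent, with time-invariant bounded densities, and all residents share one density. Let $\varepsilon_0(\beta)$ be the supremum over simple markets of the advertiser's limiting (limsup) gain per period from its best deviation. Then $\varepsilon_0(\beta)\le\varepsilon(\beta)$. If $\beta$ and truthful bidding form an asymptotic $\varepsilon$-Nash equilibrium in every simple market, then $\varepsilon_0(\beta)\le\varepsilon$.

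Throughout, $\alpha=\sqrt2-1$ and $c=\alpha^2=3-2\sqrt2$. Note that $\alpha^2+2\alpha=1$ and $1-\alpha=\sqrt2\alpha$. Constants in $O(\cdot)$ may depend on $\rho$ and $\gamma$.

## 3 Off-equilibrium performance guarantees

### 3.1 The least favorable competitor

A *scenario* consists of durations $\tau_1,\dots,\tau_n\ge0$ with sum at most one, and a nonnegative martingale $\mu_1,\dots,\mu_n$ on a finite probability space. In phase $j$, which lasts a fraction $\tau_j$ of the campaign, the value is $1$ and the competing bid is $1/(1+\mu_j)$. The hindsight utility per period is
$$H=\max\Big\{\sum_j\mu_js_j:\ 0\le s_j\le\frac{\tau_j}{1+\mu_j},\ \sum_js_j\le\rho\Big\}.$$

**Theorem 3.1. (Characterization of the best guarantee)** *For all $\rho\in(0,1]$ and $\gamma\ge1$,*
$$R^*_\gamma(\rho)=\sup_{\text{scenarios}}\mathbb E\,[H-\gamma\rho\mu_1].\tag{1}$$
*Some deterministic strategy satisfies $\pi^H-\gamma\pi^\beta\le TR^*_\gamma(\rho)+O(T^{2/3})$ on every sample path.*

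The worst competitor is thus itself a bid shader, with a multiplier that follows a martingale. Against it, a dollar has the same expected return whenever it is spent. Since the upper bound holds on every path, it also covers competitors who react to the advertiser's bids.

### 3.2 A minimax bidding strategy

**Benchmark pacing strategy.** Input: a level $\ell>0$ and a number $\phi\in(0,1]$.

1. Set $\eta=T^{-1/3}$, $\nu_1=0$ and $\Pi_0=\ell T$.
2. In each period $t$:
   - (a) Bid $b_t=v_t\nu_t/(1+\nu_t)$.
   - (b) Record $\hat d_t=\min\{d_t,b_t\}$, which is the price after a win and the bid after a loss.
   - (c) Compute $\Pi_t=\min_{\mu\ge\ell/\rho}\{\mu B+\sum_{i\le t}(v_i-(1+\mu)\hat d_i)^+\}$.
   - (d) Set $\nu_{t+1}=\big(\nu_t+\eta[\phi(\Pi_t-\Pi_{t-1})-u_t]\big)^+$.

Here $\Pi_t$ is the hindsight optimum at the recorded prices when unspent money earns a return of $\ell/\rho$. The advertiser raises its bids when its utility falls behind the growth of this benchmark. The allowance $\ell T$ is the regret that it concedes in advance.

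**Theorem 3.2. (Minimax regret)**

*(i) If $\rho\le1/15$, then $R^*(\rho)=(3-2\sqrt2)(1-2\rho)$. Benchmark pacing attains this value with $\ell=R^*(\rho)$ and $\phi=1-O(T^{-1/3})$.*

*(ii) For every $\rho<1$, one has $R^*(\rho)<(1-\rho)^2/4$.*

*(iii) One always has $R^*_\gamma(\rho)\le e^{1-\gamma}$. If $\rho\le e^{-\gamma/2}/6$, then $R^*_\gamma(\rho)\ge e^{-\gamma}/18$.*

The worst case in (i) has two phases, each long enough to absorb the whole budget. For small budgets the first takes about 29% of the campaign. The return on spending then either vanishes or grows by a factor of $1+\sqrt2$. The main step of the proof shows that further phases use more of the adversary's time than they are worth. The upper bound in (iii) is the additive form of the familiar logarithmic ratio for one-way trading.

## 4 Regret minimization versus equilibrium

### 4.1 Lower bound on the trade-off

**Theorem 4.1. (Equilibrium forces regret)** *Let $\tau,q>0$ satisfy $\tau+q<1$ and $\tau q>\rho(1-\tau)$. Every strategy satisfies*
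$$R(\beta)\ge\big(\tau q-\rho(1-\tau)\big)\Big(1-\frac{\varepsilon_0(\beta)}{1-\tau-q}\Big).$$

The proof uses a market with two price levels. A best response buys only at the lower one, and regrets this if the opportunities end early.

**Corollary 4.2. (Equilibrium strategies do not minimize regret)** *Let $\rho<1$. Every strategy with $\varepsilon_0(\beta)=0$ has $R(\beta)\ge(1-\rho)^2/4>R^*(\rho)$. Adaptive pacing, with parameters as in Theorem 3.3 of BG, has zero steady-state loss and regret exactly $(1-\rho)^2/4$.*

Simple markets satisfy BG's large-market condition on matching probabilities, though not necessarily their stability assumption. Adaptive pacing from zero multipliers is nevertheless an asymptotic equilibrium in them. The residents then bid truthfully, each of them can gain at most $1/M$ per period, and the corollary covers the remaining advertiser.

### 4.2 The exact frontier

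Define
$$\mathcal E(R)=\max_{0<q\le1/2}(1-2q)\Big(1-\frac R{q^2}\Big).$$

**Theorem 4.3. (Achievable guarantees)** *For $R,\varepsilon\ge0$, the following are equivalent:*

*(a) For every $\rho\in(0,1]$, some strategy has $R(\beta)\le R$ and $\varepsilon(\beta)\le\varepsilon$.*

*(b) For every $\rho\in(0,1]$, some strategy has $R(\beta)\le R$ and $\varepsilon_0(\beta)\le\varepsilon$.*

*(c) $R\ge3-2\sqrt2$ and $\varepsilon\ge\mathcal E(R)$.*

The frontier runs from adaptive pacing at $(1/4,0)$ to the minimax point $(0.1715\ldots,\,0.0154\ldots)$. Since $\mathcal E(1/4-\delta)\sim2\delta^2$, small reductions in regret have only a second-order cost.

The strategy in the proof estimates the market and follows a spending plan for as long as the estimate is confirmed. If good opportunities are abundant, the plan spends ahead of schedule, in case they end. If opportunities are poor, it starts slowly, in case better ones arrive. At every moment it keeps enough money for benchmark pacing to take over and finish with regret at most $R$.

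## 5 Concluding remarks

**Summary of results.** Optimal robustness is compatible with equilibrium when it is measured by the competitive ratio. When it is measured by regret, the two conflict, and Theorem 4.3 gives the exact terms of the conflict.

Three questions remain open. For $\rho>1/15$ we have formula (1) but no closed form. The frontier is achievable for each budget and tight as $\rho\to0$, but we have not determined it for a fixed $\rho$. Finally, our frontier strategies are approximate best responses to stationary competition. We do not claim that the market stays stationary when many constrained advertisers adopt them together.

**Market design implications.** A platform that paces budgets for its clients can offer robustness at a known price. For small budgets, moving from even spending to the minimax point lowers worst-case regret by $0.078\bar v$ per auction, about five times what it can cost in a stationary market.

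## A Proofs of main results

**Preliminaries.** An *item* is a pair of nonnegative numbers, a gain and a price. An *online rule* sees each item and then buys a fraction $a_t\in[0,1]$ of it. We write $\mathrm{OPT}$ for the fractional knapsack optimum with budget $B$. Lemmas are proved in Appendix B.

To turn a rule into bids, start from $\nu_1=0$ and bid $b_t=v_t\nu_t/(1+\nu_t)$. Show the rule the item with price $\hat d_t=\min\{d_t,b_t\}$ and gain $\hat g_t=v_t-\hat d_t$. Then set $\nu_{t+1}=(\nu_t+\eta(a_t\hat g_t-u_t))^+$, where $\eta=T^{-1/3}$.

**Lemma A.1. (From fractions to bids)** *Over any run of at most $T$ periods,*
$$\sum z_t\le\sum a_t\hat d_t+T^{2/3},\qquad\sum u_t\ge\sum a_t\hat g_t-2T^{2/3}.$$

Suppose that, on all sequences of $T$ items $(g_t,d_t)$ with $g_t+d_t\le1$, a rule satisfies
$$\sum a_td_t\le B+1,\qquad \mathrm{OPT}-\gamma\sum a_tg_t\le CT+1.\tag{A-1}$$
For large $T$, multiply its fractions by $(B-T^{2/3})/(B+1)$ and apply Lemma A.1. The resulting strategy is budget-feasible. Since $\hat d_t\le d_t$, the recorded items have $\mathrm{OPT}\ge\pi^H$. Hence $\pi^H-\gamma\pi^\beta\le CT+O(T^{2/3})$.

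### A.1 Proof of Theorem 3.1

Let $\mathcal V$ denote the supremum in (1).

**Step 1: lower bound.** Play a scenario with phases of $\lfloor\tau_jT\rfloor$ periods, followed by competing bids equal to $1$. Then $\pi^H\ge TH-2n$. In phase $j$ one has $u_t=\mu_jz_t$, and $z_t$ depends only on $\mu_1,\dots,\mu_j$ and independent randomization. Therefore
$$\mathbb E\sum u_t=\mathbb E\Big[\mu_n\sum_{t\text{ in a phase}}z_t\Big]\le B\,\mathbb E\mu_1 .$$
This gives $R^*_\gamma\ge\mathcal V$.

**Step 2: a finite game.** Restrict items to multiples of $1/T$ with $g+d\le1$. A rule assigns a fraction to each prefix of each item sequence. Minimize the largest value of $\mathrm{OPT}-\gamma\sum a_tg_t$, subject to $\sum a_td_t\le B$ on every sequence. This is a feasible and bounded linear program.

Dualize with a probability $P$ on sequences and multipliers $\gamma Q\ge0$ for the budget constraints. The value is the maximum over $P$ and $Q$ of
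$$\mathbb E_P\mathrm{OPT}-\gamma B|Q|-\gamma\sum_{\text{prefixes }\omega}\big(P(\omega)g_\omega-Q(\omega)d_\omega\big)^+.$$
Here $|Q|$ is the total mass, $P(\omega)$ and $Q(\omega)$ are the masses of the sequences extending $\omega$, and $(g_\omega,d_\omega)$ is the last item of $\omega$.

By continuity it suffices to bound this expression when $P$ has full support. Then $\mu_t=Q(\omega_{1:t})/P(\omega_{1:t})$ is a $P$-martingale with mean $|Q|$, and the expression equals
$$\mathbb E_P\Big[\mathrm{OPT}-\gamma B\mu_1-\gamma\sum_t(g_t-\mu_td_t)^+\Big].$$

**Step 3: comparison with a scenario.** Let $a^*_t$ be optimal fractions in hindsight, and put $s_t=a_t^*\min\{d_t,1/(1+\mu_t)\}$. We claim that
$$a^*_tg_t\le\mu_ts_t+(g_t-\mu_td_t)^+.$$
This is clear if $d_t\le1/(1+\mu_t)$. Otherwise it follows from $g_t\le1-d_t<\mu_t/(1+\mu_t)$.

Thus $\mathrm{OPT}\le TH+\sum_t(g_t-\mu_td_t)^+$ for the scenario with $\tau_t=1/T$. Since $\gamma\ge1$, the program has value at most $T\mathcal V$. Apply its optimal rule to arbitrary items after rounding gains and prices down to the grid. This gives (A-1) with $C=\mathcal V$. ∎

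### A.2 Proof of Theorem 3.2

**Auxiliary results.** A *profile* is a positive step function $L$ on $[0,1]$. It represents the returns at which a hindsight bidder can already invest one unit of budget.

**Lemma A.2. (Cost of tracking hindsight)** *Let $L$ be a profile, $\lambda>0$ and $\kappa\ge0$. Suppose that $W\ge0$ satisfies*
$$1-r/r'\le W(r)-W(r')+\lambda r'+\kappa\quad\text{whenever }\min L\le r<r'.\tag{A-2}$$
*Then some online rule satisfies, on every sequence of items $(g_t,p_t)$,*
$$\sum a_tp_t\le\int W(L)+\sum(\lambda g_t+\kappa p_t),$$
$$\sum a_tg_t=\min_{\theta\ge\min L}\Big\{\theta-\int\min\{L,\theta\}+\sum(g_t-\theta p_t)^+\Big\}.$$

Apply the lemma with $L\equiv\ell$ and $\kappa=\lambda\rho$, after dividing gains by $T$ and prices by $B$. The sum in the first inequality is then at most $\lambda$. By weak duality, the rule earns at least $\mathrm{OPT}/T-\ell$. Dividing its fractions by $\gamma$ and using (A-1), we obtain
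$$W(\ell)+\lambda\le\gamma\ \Longrightarrow\ R^*_\gamma(\rho)\le\ell.\tag{A-3}$$
The resulting strategy is benchmark pacing with $\phi=(B-T^{2/3})/(\gamma(B+1))$.

A *chain* of length $n\ge0$ from $y$ is a sequence of positive numbers $y=y_0,y_1,\dots,y_n$. Its value is $J=\sum_{i=1}^n(1-y_{i-1}/y_i-y_i)$. Let $w_\kappa(y)$ be the supremum of $J-n\kappa$ over chains from $y$, and write $w=w_0$. These functions are nonnegative and nonincreasing. Prepending a term to a chain shows that $W(r)=w_\kappa(\lambda r)$ satisfies (A-2) wherever it is finite. Put $y^*=\alpha^2(1-\alpha)=0.10050\ldots$

**Lemma A.3. (Values of chains)** *Let $y\ge y^*$.*

*(a) A chain from $y$ has $J\le1-2\sqrt y$ if $n=1$, and $J\le\alpha-(1-\alpha)\ln(y/y^*)$ if $n\ge2$.*

*(b) $w(y)\le1-2\sqrt y$ for $y\in[1/8,1/4]$.*

*(c) $w(zy^*)\le3\alpha/(4z-1)$ for $z\ge1$.*

**Step 1: upper bounds.** For (i), take $\ell=c(1-2\rho)$, $\lambda=(1-\alpha)/(1-2\rho)$ and $W(r)=w_\kappa(\lambda r)$. Then $\lambda\ell=y^*$, $1-\lambda=\alpha-2\kappa$, and $\kappa\le(1-\alpha)/13<0.046$. Since $1-2\sqrt{y^*}<0.366<\alpha-\kappa$, Lemma A.3(a) gives
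$$W(\ell)\le\max\{0,\ 1-2\sqrt{y^*}-\kappa,\ \alpha-2\kappa\}=1-\lambda.$$
Now apply (A-3).

For (ii), take $\lambda<1$, $\ell=\lambda(1-\rho)^2/4$ and $W(r)=(1-\lambda\rho-2\sqrt{\lambda r})^+$. Then $W(\ell)+\lambda=1$. If $W(r')=0$, condition (A-2) follows from the AM–GM inequality. Otherwise $r'<\bar r=(1-\lambda\rho)^2/(4\lambda)$. For $\lambda$ close to $1$ we then have $1-r/r'\le1-\ell/\bar r\le\lambda\rho$, and (A-2) follows because $W$ is nonincreasing.

For (iii), take $\lambda=1$, $W(r)=(-\ln r)^+$ and $\ell=e^{1-\gamma}$. Condition (A-2) is immediate for $r'\ge1$, and follows from $1-r/r'\le\ln(r'/r)$ otherwise.

**Step 2: lower bounds.** Suppose that $0<r_0<\dots<r_n$ satisfy
$$\sum_{j=1}^n(r_j+\rho)\le1,\qquad\sum_{j=1}^n(1-r_{j-1}/r_j)\ge\gamma.$$
Let $\tau_j=r_j+\rho$. Draw $N\in\{1,\dots,n\}$ with $\mathbb P(N\ge j)=r_1/r_j$, and set $\mu_j=(r_j/\rho)\mathbf 1\{j\le N\}$. This is a scenario with $H\ge r_N$, and
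$$\mathbb E\,r_N=r_0+r_1\sum_{j=1}^n(1-r_{j-1}/r_j)\ge r_0+\gamma\rho\mu_1.$$
Theorem 3.1 therefore gives $R^*_\gamma\ge r_0$.

For (i), use $(r_0,r_1,r_2)=(1-2\rho)(\alpha^2,\alpha/\sqrt2,1/\sqrt2)$. Both conditions hold with equality.

For (iii), let $n=\lceil3e^{\gamma/2}\rceil-3$, and list the numbers $1/(2j(j+1))$, $1\le j\le n+1$, in increasing order. The first sum is at most $1/2+n\rho\le1$. The second is $\sum_{j=1}^n2/(j+2)\ge2\ln((n+3)/3)\ge\gamma$. Finally, $r_0\ge e^{-\gamma}/18$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Step 1: a stationary market.** Put $d^-=\rho/(1-q)$ and $d^+=\rho(1-\tau)/(\tau q)$, so that $d^-<d^+<1$. For small $\xi>0$, consider the simple market in which the advertiser's values are uniform on $[1-\xi,1]$. Competing bids are uniform on $[d^+,d^++\xi]$ with probability $q$, and uniform on $[d^-,d^-+\xi]$ otherwise.

Let $NT$ be the expected number of expensive auctions that $\beta$ wins in the first $\lfloor\tau T\rfloor$ periods. By the budget constraint, its expected utility per period is at most
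$$\frac{\rho}{d^-}(1-d^-)-N\Big(\frac{d^+}{d^-}-1\Big)=1-q-\rho-N\,\frac{1-\tau-q}{\tau q}.$$
Bidding $d^-+\xi$ while the budget allows earns $1-q-\rho-O(\xi)-o(1)$. Hence
$$N\le\frac{\varepsilon_0(\beta)\,\tau q}{1-\tau-q}+O(\xi)+o(1),$$
where the constants may also depend on $\tau$ and $q$.

**Step 2: the market ends early.** Replace all competing bids after period $\lfloor\tau T\rfloor$ by $1$. This leaves $N$ unchanged. The mean price before that period is $\rho/\tau+O(\xi)$, so hindsight can buy all but a fraction $O(\xi)+o(1)$ of the early auctions. The expected regret per period is therefore at least $(\tau q-N)(1-d^+)-O(\xi)-o(1)$. Letting $T\to\infty$ and then $\xi\to0$ proves the theorem.

**Step 3: the corollary.** Take $\tau=(1+\rho)/2$ and $q\uparrow1-\tau$. With Theorem 3.2(ii), this proves the first claim.

For adaptive pacing, let $\mu_t,x_t,z_t$ denote its multipliers, wins and expenditures when the updates ignore budget exhaustion. Inequalities (A-5) and (A-11) of BG give, uniformly over sequences, $\pi^A\ge\sum x_t(v_t-d_t)-o(T)$ and $\sum\mu_t(\rho-z_t)\le o(T)$. Consequently
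$$\pi^A\ge\sum_t\big[(v_t-(1+\mu_t)d_t)^++\rho\mu_t\big]-o(T).$$
For i.i.d. inputs, weak duality shows that each summand has expectation at least $\mathbb E\pi^H/T$. The steady-state loss is therefore zero.

For arbitrary inputs, each summand is at least $(v_t-d_t)^+\min\{1,\rho/d_t\}$. An auction bought in hindsight thus contributes at most $(1-d_t)(1-\rho/d_t)^+\le d_t(1-\rho)^2/(4\rho)$ to the regret. The prices of these auctions sum to at most $\rho T$. ∎

### A.4 Proof of Theorem 4.3

Clearly (a) implies (b). Under (b), let $\rho\to0$ in Theorem 3.2(i), and in Theorem 4.1 with $\tau=q$. This gives (c). It remains to prove (a) for $R\in[c,1/4]$ and $\varepsilon=\mathcal E(R)$.

**Auxiliary results.** A *supply curve* is a nonincreasing function $r\ge0$ on $(0,\infty)$ with finitely many steps and $\int r\le1$. Put
$$U(s)=\int_0^sr,\qquad\psi(\theta)=\int_0^\infty(r-\theta)^+.$$
Then $U(s)=\min_{\theta\ge0}\{\psi(\theta)+\theta s\}$. A *plan* is a step function $s:[0,1]\to[0,6]$. Its cumulative spending is $S(t)=\int_0^ts$, and its cumulative utility is $A(t)=\int_0^tU(s)$.

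The plan is *safe at time $t$* if there are a profile $L$ and a number $\lambda$, with $\lambda L\ge y^*$, such that
$$t\psi(\theta)+\int\min\{L,\theta\}\le R+A(t)\quad\text{for all }\theta\ge\min L,\tag{S1}$$
$$\int w(\lambda L)+\lambda(1-t)\le1-S(t).\tag{S2}$$
The first condition bounds the regret from switching to the rule of Lemma A.2. The second says that the switch is affordable.

**Lemma A.4. (Safe plans)** *Every supply curve has a plan that is safe at all times and satisfies $A(1)\ge U(1)-\mathcal E(R)$.*

We also use a uniform law of large numbers. Let $X_1,\dots,X_n$ be independent random functions on $[0,\infty)$ that are continuous, nonincreasing and bounded by a fixed constant. Then
$$\max_{t\le n}\sup_\theta\Big|\sum_{i\le t}\big(X_i(\theta)-\mathbb EX_i(\theta)\big)\Big|=o(n)\tag{A-4}$$
in probability, uniformly over their laws. To see this, choose $O(n^{1/5})$ points in $[0,\infty]$ that split the decrease of $\sum_i\mathbb EX_i$ evenly. Apply Kolmogorov's maximal inequality with deviation $n^{4/5}$ at each point, and use monotonicity between points.

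**Step 1: estimating the market.** Fix a small $\delta>0$ and put $\rho'=\rho-4\delta$. Let $f_t(\theta)=(v_t-d_t-\theta d_t/\rho')^+$. A truthful bid reveals this function.

Bid truthfully for $n_0=\lceil\delta T\rceil$ periods, and let $\hat f$ be the average of the revealed functions. Then $\hat f=g_0+\psi$, where the constant $g_0$ comes from auctions with price zero and $\psi$ comes from a supply curve. The curve has a step of width $d/(\rho'n_0)$ and height $\rho'(v-d)/d$ for each sampled auction with $v>d>0$. Take its plan from Lemma A.4.

Number the remaining periods $1,\dots,n$. Scaling down the hindsight solution and applying weak duality gives
$$\pi^H\le n\theta+\sum_{i\le n}f_i(\theta)+O(\delta T)\quad\text{for all }\theta\ge0.\tag{A-5}$$

**Step 2: following the plan.** Let $\rho_t=\rho'n[S(t/n)-S((t-1)/n)]$. Run adaptive pacing toward these targets: start from $\mu_1=0$, bid $v_t/(1+\mu_t)$, and set $\mu_{t+1}=(\mu_t+\eta(z_t-\rho_t))^+$.

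In each period, independently with probability $\delta$, *probe* by bidding $v_t$ instead. In the recursion, $z_t$ always denotes what the pacing bid would have spent, which a probe reveals. Let $Y_t$ be the cumulative utility of the pacing bids. Actual utility is at least $Y_t$.

Squaring the recursion gives $0\le\mu_{t+1}^2\le2\eta\sum_{i\le t}\mu_i(z_i-\rho_i)+36\eta^2T$. Also $\mu_iz_i\le1$ and $\sum_{i\le t}(z_i-\rho_i)\le\mu_{t+1}/\eta$. The pacing bid earns $f_i(\rho'\mu_i)+\mu_iz_i$ in period $i$. Hence
$$\sum_{i\le t}z_i\le\rho'nS(t/n)+O(T^{2/3}),\qquad Y_t\ge\sum_{i\le t}\big[f_i(\rho'\mu_i)+\mu_i\rho_i\big]-O(T^{2/3}).\tag{A-6}$$

Raise an *alarm* after the first period $t$ in which one of the following occurs:

- $Y_t<tg_0+nA(t/n)-\delta T$;
- $\delta^{-1}\sum_{\text{probes }i\le t}f_i(\theta)>t\hat f(\theta)+\delta T$ for some $\theta\ge0$;
- more than $2\delta T$ probes have been made.

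After an alarm, take $(L,\lambda)$ from safety at time $t/n$. Run the rule of Lemma A.2 with $\kappa=0$ and $W(r)=w(\lambda r)$, dividing gains by $n$ and prices by $\rho'n$. Convert it into bids by Lemma A.1.

By (S2) and (A-6), total spending is always at most $\rho'n+3\delta T+O(T^{2/3})$. This is below $B$ for large $T$.

**Step 3: arbitrary inputs.** Fix $(v,d)$. Let $t$ be the alarm time, or $n$ if there is no alarm, and let $(L,\lambda)$ certify safety at $t/n$. The tests were passed in period $t-1$, so $Y_t\ge tg_0+nA(t/n)-O(\delta T)$. Applying (A-4) to the probes, with probability $1-o(1)$ we also have
$$\sum_{i\le t}f_i(\theta)\le tg_0+t\psi(\theta)+O(\delta T)\quad\text{for all }\theta.$$
Recorded prices never exceed true prices. By Lemmas A.1 and A.2, there is therefore a $\theta\ge\min L$ for which the utility after period $t$ is at least
$$n\theta-n\int\min\{L,\theta\}+\sum_{i>t}f_i(\theta)-2T^{2/3}.$$
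Subtract both utilities from (A-5) at this $\theta$. By (S1), the difference is at most $nR+O(\delta T)$. The exceptional event adds $o(T)$ in expectation, because bids never exceed values.

**Step 4: stationary inputs.** Let $\bar f=\mathbb Ef_1$. By (A-4), $\sup_\theta|\hat f-\bar f|\to0$ in probability, and the last two tests are triggered with probability $o(1)$.

The terms $f_i(\rho'\mu_i)-\bar f(\rho'\mu_i)$ are bounded martingale differences. So in (A-6) we may replace $f_i$ by $\hat f$, with an error that is $o(T)$ in probability, uniformly in $t$. Since $\psi(\theta)+\theta s\ge U(s)$, this yields $Y_t\ge tg_0+nA(t/n)-o(T)$ for all $t$.

With probability $1-o(1)$ there is thus no alarm, and
$$Y_n\ge n\big(g_0+U(1)-\mathcal E(R)\big)-o(T)=n\min_\theta\{\theta+\bar f(\theta)\}-n\mathcal E(R)-o(T).$$
Taking expectations in (A-5) bounds the steady-state loss by $\mathcal E(R)+O(\delta)$.

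All error terms are uniform over sequences and laws. Letting $\delta$ decrease to zero slowly enough with $T$ completes the proof. ∎

## B Proofs of key lemmas

**Proof of Lemma A.1.** The quantity $\nu_t\hat g_t-\hat d_t=(1+\nu_t)(b_t-\hat d_t)$ is nonnegative after a win and zero after a loss. Hence $(a_t-x_t)(\nu_t\hat g_t-\hat d_t)\le0$. Let $\nu$ be the final iterate. Since $u_t=x_t\hat g_t$, squaring the recursion gives
$$0\le\nu^2\le2\eta\sum\nu_t(a_t-x_t)\hat g_t+\eta^2T\le2\eta\sum(a_t-x_t)\hat d_t+\eta^2T.$$
As $z_t=x_t\hat d_t$, this proves the spending bound. It also gives
$$\sum(a_t\hat g_t-u_t)\le\nu/\eta\le(2T/\eta+T)^{1/2}\le2T^{2/3}.\qquad∎$$

**Proof of Lemma A.2.** The rule buys free items in full. It maintains a profile $L'$, initially equal to $L$. Given an item with $p_t>0$ and return $r=g_t/p_t$, it raises to $r$ the lowest part $I$ of the profile, where $|I|=\min\{p_t,|\{L'<r\}|\}$. It buys the fraction of the item whose gain is $\int_I(r-L')\le g_t$. By (A-2), this costs
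$$\int_I(1-L'/r)\le\int_I\big(W(L')-W(r)\big)+\lambda g_t+\kappa p_t.$$
The integrals of $W$ telescope, which proves the first claim.

Now let $L'$ be the final profile. For every $\theta$,
$$\int L'\le\theta+\int(L'-\theta)^+\le\theta+\int(L-\theta)^++\sum_{p_t>0}(g_t-\theta p_t)^+.$$
Every displaced level, and the return of every part of an item that did not enter, is at most the minimum of the profile just after that step. This minimum never decreases. Both inequalities are therefore equalities at $\theta=\min L'$. The gain from items with positive price is $\int L'-\int L$, and the second claim follows. ∎

**Proof of Lemma A.3.** (a) The case $n=1$ is the AM–GM inequality. For $n=2$, it gives $J\le2-y/y_1-y_1-2\sqrt{y_1}$. Apply $X\ge X_0(1+\ln(X/X_0))$ to the three subtracted terms, with $X_0=1-\alpha$, $\alpha^2$ and $2\alpha$ respectively. The terms in $\ln y_1$ cancel because $\alpha^2+\alpha=1-\alpha$, and the stated bound remains.

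For $n\ge3$ we show that some term can be deleted without decreasing $J$. With $y_{n+1}=\infty$, deleting $y_i$ changes $J$ by
$$y_i-(1-y_{i-1}/y_i)(1-y_i/y_{i+1}).$$
Suppose that this is negative for every $i\ge1$. Backward induction shows that the chain is increasing. Taking $i=3$ gives $y_2<y_3(1-y_3)\le1/4$. Taking $i=1$ then gives $y_1<(1-y/y_1)(1-4y_1)$, so
$$1+4y>y/y_1+5y_1\ge2\sqrt{5y}.$$
This is false for $0.1\le y\le1/4$, a contradiction.

(b) At $y=1/8$, the logarithmic bound in (a) is less than $0.287$, while $1-2\sqrt y>0.292$. The derivatives of these two expressions in $\ln y$ are $-(1-\alpha)<-1/2$ and $-\sqrt y\ge-1/2$. So the logarithmic bound stays smaller on $[1/8,1/4]$.

(c) Using $\ln z\ge(z-1)/z$ and $\sqrt2(4z-1)\ge4z$, we get $\alpha-(1-\alpha)\ln z\le3\alpha/(4z-1)$. For chains of length one, note that $2\sqrt{y^*}>0.63$. On $\zeta=\sqrt z\ge1$, the cubic $(4\zeta^2-1)(1-0.63\zeta)$ is concave. Its maximum, at $\zeta=1.131\ldots$, is less than $1.19<3\alpha$. ∎

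The next lemma verifies (S2) for profiles that are uniformly high. Put $h=1-2\sqrt R$, so that $0\le h\le c\le R$.

**Lemma B.1.** *Let $0\le S\le t\le1$, and let $\ell>0$ satisfy $\ell\ge R+hS-S(t-S)$. Then some $\lambda\ge y^*/\ell$ satisfies $w(\lambda\ell)+\lambda(1-t)\le1-S$.*

**Proof.** If $S=1$, take $\lambda=1/(4\ell)$. Otherwise define $G$ by
$$(1-S)G=\begin{cases}c(1+S),&S\le\alpha,\\ S(1-S),&\alpha\le S\le1/2,\\ 1/4,&S\ge1/2.\end{cases}$$
Since $c(1+S)-S(1-S)=(S-\alpha)^2$, the pieces agree at their endpoints, and $G\ge S$.

Next, $R+hS\ge(1-S)G$. On the middle interval the difference is $(S-\sqrt R)^2$. The first interval then follows by linearity and $R\ge c$, and the last by $h\ge0$. Therefore $\ell\ge(1-S)G-(t-S)G=(1-t)G$.

It now suffices to find $y\ge y^*$ with $w(y)+y/G+S\le1$, and to set $\lambda=y/\ell$. We use Lemma A.3.

- For $S\ge1/2$, take $y=1/4$. Then $w(y)=0$ and $y/G=1-S$.
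- For $8^{-1/2}\le S\le1/2$, take $y=S^2$. Then $w(y)\le1-2S$ and $y/G\le S$.
- For $c\le S\le8^{-1/2}$, take $y=1/8$. The bound $1-2^{-1/2}+\frac{1-S}{8c(1+S)}+S$ is convex in $S$. It is below $0.98$ at $S=c$, and at most $1$ at the other endpoint by the previous case.
- For $0\le S\le c$, take $y=y^*$. The bound $\alpha+(1-\alpha)\frac{1-S}{1+S}+S$ is convex and equals $1$ at both endpoints. ∎

**Proof of Lemma A.4.** Write $m=r(1)$ and $U_1=U(1)$, so that $m\le U_1\le1$.

**Step 1: poor markets.** Suppose that $m\le R$. Buy each $x\in(0,1]$ from time $(h-r(x))^+$ onward. That is, let $s(t)=|\{x\le1:r(x)\ge h-t\}|$. Then
$$U_1-A(1)=\int_0^1r\,(h-r)^+\le h^2/4\le\mathcal E(R).$$
For the last inequality take $q=\sqrt R+h/4$, which gives $1-2q=h/2$ and $1-R/q^2\ge h/(4q)\ge h/2$.

Fix $t$ and let $S_x=(t-(h-r(x))^+)^+$, so that $S=S(t)=\int_0^1S_x\,dx$. Use the constant profile
$$\ell=R+\int_0^1\min\{r(x),R\}S_x\,dx.$$
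Since $S_x=t$ whenever $r(x)\ge R$, we have $t\psi(R)+\ell=R+A(t)$. This proves (S1). If $S_x>0$, then $\min\{r(x),R\}\ge h-(t-S_x)$. Together with $\int S_x^2\ge S^2$, this gives $\ell\ge R+hS-S(t-S)$. Lemma B.1 proves (S2).

From now on, assume $m>R$.

**Step 2: tracking the benchmark.** For $t\in(0,1]$ put
$$L_t(x)=\max\{R,r(x/t)\},\qquad\theta_t=\max\{R,r(1/t)\},$$
and let $L_0\equiv R$. For any function $\varphi$, the integral $\int\varphi(L_t)=t\int_0^{1/t}\varphi(\max\{R,r\})$ is continuous in $t$ and tends to $\varphi(R)$ as $t\to0$. Except at finitely many times,
$$\frac d{dt}\int\varphi(L_t)=\int_{\{r>\theta_t\}}\big(\varphi(r)-\varphi(\theta_t)\big).\tag{B-1}$$

Let $\sigma(t)$ be the smallest rate with $U(\sigma(t))=\psi(\theta_t)$. It is nonincreasing in $t$. Taking $\varphi$ to be the identity gives
$$\int L_t=R+\int_0^tU(\sigma).\tag{B-2}$$
For $\theta\ge\theta_t$ one has $t\psi(\theta)=\int(L_t-\theta)^+$. So $\sigma$ satisfies (S1) with the profile $L_t$.

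Put $\lambda_0=1-\alpha$ and $W(r)=w(\lambda_0r)$. Then $\lambda_0c=y^*$ and $W(R)\le\alpha$. Buying a fraction $(1-\theta_t/r(x))^+$ of each $x$ earns $\psi(\theta_t)$. Hence, by (A-2), (B-1) and $\int r\le1$,
$$\sigma(t)\le\int_{\{r>\theta_t\}}(1-\theta_t/r)\le\lambda_0-\frac d{dt}\int W(L_t).$$
Integration proves (S2) with $\lambda_0$. Thus $\sigma$ is safe at all times, and $\int_0^1\sigma\le1$.

**Step 3: the plan and its loss.** If $\sigma\le1$ throughout, set $t_0=0$. Otherwise let $\tau=\sup\{t:\sigma(t)>1\}\in(0,1)$, and let $t_0\in(\tau,1]$ be the first positive time with $\int_0^{t_0}\sigma=t_0$. The plan follows $\sigma$ until $t_0$ and has rate $1$ afterwards. For $t\ge t_0$,
$$S(t)=t,\qquad A(t)=tU_1-\Lambda,\qquad\text{where }\Lambda=\int_0^{t_0}\big(\sigma U_1-U(\sigma)\big).$$
We claim that, for $t\ge t_0$,
$$\Lambda\le\mathcal E(R),\qquad\Lambda\le ct/4,\qquad tm-\Lambda\ge ct.\tag{B-3}$$
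This is clear if $t_0=0$, so suppose that $t_0>0$.

For $t>\tau$ the rate $\sigma(t)$ is below its initial value, so $r(1/t)>R$. Hence $r>R$ on $(0,1/\tau)$. Put $V=U(1/\tau)$ and $D=\tau(V-U_1)$. By (B-2),
$$\int_0^\tau\big(U(\sigma)-U_1\big)=D-R>0.$$
Monotonicity of $r$ gives $D\le m(1-\tau)$, and $V\le1$ gives $D\le\tau(1-m)$. Averaging these with weights $1-m$ and $m$ yields
$$c\le R<D\le m(1-m)\le1/4.$$
In particular, $m>5c/4$ and $\tau>c>1/6$.

Since $U_1\ge m\ge D/(1-\tau)$,
$$\tau(1-V)=\tau-\tau U_1-D\le\tau-\frac D{1-\tau}\le1-2\sqrt D\le h\le R.$$
Therefore $\psi(R)\le1-R/\tau\le V$, which means that $\sigma\le1/\tau<6$.

On $(0,\tau)$, concavity of $U$ now gives $U(\sigma)-U_1\ge(\sigma-1)D/(1-\tau)$. After time $\tau$ the integrand defining $\Lambda$ is nonpositive. Using $U_1\le1-D/\tau$, we obtain
$$\Lambda\le\Big(\frac{U_1(1-\tau)}D-1\Big)(D-R)\le\Big(1-\tau-\frac D\tau\Big)\Big(1-\frac RD\Big).$$
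Since $\tau+D/\tau\ge2\sqrt D$, the choice $q=\sqrt D$ shows that $\Lambda\le\mathcal E(R)$. Maximizing first over $1/\tau$ and then over $1/D$ shows that
$$\frac\Lambda\tau\le\Big(\frac1{4D}-1\Big)\Big(1-\frac RD\Big)\le\frac{(1-4R)^2}{16R}\le\frac c4,$$
where the last step uses $R\ge c>1/6$. As $t\ge\tau$ and $m>5c/4$, this proves (B-3).

**Step 4: safety after $t_0$.** Fix $t>t_0$. Since $\sigma\le1$ after $t_0$, equation (B-2) gives $\int L_t\le R+A(t)$. Choose $\ell\ge R$ so that $L=\max\{L_t,\ell\}$ has $\int L=R+A(t)$. For $\theta\ge\min L$ we have $t\psi(\theta)=\int(L-\theta)^+$, so (S1) holds. Note also that $\int(L_t-m)^+=t(U_1-m)$.

If $\ell>m$, then $\int L\le\ell+t(U_1-m)$. By (B-3),
$$\ell\ge R+tm-\Lambda\ge R+ht,$$
and Lemma B.1 with $S=t$ gives (S2).

If $\ell\le m$, let $\tilde L=\min\{L,m\}$, which takes values in $[c,m]$. By (B-3),
$$\int\tilde L=R+tm-\Lambda\ge c+t(m-c/4).$$
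Lemma A.3(c) gives, pointwise,
$$W(L)\le W(\tilde L)\le\frac{3\alpha c}{4\tilde L-c}\le\alpha-\alpha\,\frac{\tilde L-c}{m-c/4}.$$
Hence $\int W(L)\le\alpha(1-t)$, which is (S2) with $\lambda_0$. ∎
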